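# The Statistical Query Exponent of High-Order Tensor Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tensors of fixed order with well-conditioned covariance factors, a convex estimator attains the minimax excess risk $s\log p/n$ in sparse tensor discriminant analysis. We study whether this rate stays within computational reach when the order grows. We consider two balanced classes, modes of fixed size sharing a known covariance factor, and sparsity $s=p^\delta$ with $0<\delta<1$. We show that the best excess risk attainable with polynomially many statistical queries is $\min\{1,p^{\Gamma(\delta)}/n\}$, up to arbitrarily small powers of $p$. The exponent $\Gamma$ has a variational formula involving the tensor spectral norm, and it exceeds the minimax exponent $\delta$ if and only if the factor is not diagonal. Thus any fixed nonzero correlation costs these algorithms a power of $p$. For small $\delta$, a gap also holds for polynomial classifiers of degree up to a small multiple of $\log\log p$ and for a class of spectral statistics. Finally, for bounded mode sizes and $s=p^{o(1)}$, we give a polynomial-time classifier that needs only $p^{o(1)}$ observations, with unknown and arbitrarily ill-conditioned factors.

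*Keywords:* Discriminant analysis; statistical query; statistical-computational gap; tensor spectral norm

## 1. Introduction

Tensor discriminant analysis (TDA) classifies arrays under a normal model with a separable covariance. When the discriminant tensor has $s$ nonzero entries out of $p$, it can be estimated by the lasso-type HD-TDA method of Pan, Mai and Zhang (2019). Min and Mai showed that this method attains the minimax excess risk $s\log p/n$ if each covariance factor has bounded eigenvalues, extending the vector theory of Cai and Zhang (2019). Other work treats low-rank coefficients (Chen, Han and Li, 2024) and the estimation of the factors without eigenvalue conditions (Franks et al., 2026; He and Cheng, 2026).

The theory of Min and Mai covers every fixed order $M$. However, an array can also be large because it has many small modes, as in a factorial experiment. The condition number of the full covariance then grows exponentially in $M$, even when every factor is close to the identity. Exhaustive search is unaffected. The question is whether any efficient method remains optimal.

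The computational lower bounds that we know for sparse linear prediction do not answer this question. Some require a sparse output (Zhang, Wainwright and Jordan, 2014; Gupte, Vafa and Vaikuntanathan, 2024), and some concern particular estimators (Kelner et al., 2022). Buhai, Ding and Tiegel (2024) and Kelner et al. (2024) give evidence that about $s^2$ observations are needed, by planting a hard problem in an unknown covariance. These covariances or designs are built for the purpose of being hard. In contrast, regression with a random support is tractable very generally (Chandrasekaran, Meka and Stavropoulos, 2025).

We answer the question in the statistical query model, for binary classification with one known factor repeated in every mode. For each such factor and each sparsity $s=p^\delta$, we obtain upper and lower bounds with matching exponents. The exponent is minimax only when the factor is diagonal. The barrier therefore lies inside the parameter space of Min and Mai once $M$ may grow, and it occurs for the autoregressive factors in their simulations. It holds for arbitrary output classifiers and under unlimited preprocessing of the covariance. Our lower bounds are unconditional within the stated models of computation. They are not running-time lower bounds for all algorithms.

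Section 2 describes the statistical and computational models. Section 3 states the results, including a polynomial-time classifier for small modes that needs no eigenvalue conditions. Section 4 discusses what remains open. All proofs are in the supplementary material that follows it.

## 2. Background

### 2.1. Notation

Tensors lie in $\mathbb R^{p_1\times\cdots\times p_M}$, and $p=\prod_mp_m$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\otimes$ for the tensor product. The spectral norm is taken over complex vectors:
$$\|T\|_\sigma=\max\{|\langle T,x_1\otimes\cdots\otimes x_M\rangle|:\ x_m\in\mathbb C^{p_m},\ \|x_m\|=1\}.$$
The operator $\Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_M$ applies $\Sigma_m$ along mode $m$. For a random variable $f$, let $\|f\|_2=(\mathrm Ef^2)^{1/2}$. The standard normal distribution function is $\Phi$. The constants $c,C>0$ may change between lines, and never depend on $M$ or $n$.

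### 2.2. The Tensor Discriminant Analysis Model and the Sparsity Assumption

We have $n$ independent copies of $(Y,X)$, where $\mathrm P(Y=k)=\pi_k$ and
$$X\mid(Y=k)\sim \mathrm{TN}(\mu_k,\Sigma_1,\dots,\Sigma_M),\qquad k=1,2.$$
That is, $X$ is normal within each class, with covariance $\Sigma$. Put
$$B=\Sigma^{-1}(\mu_2-\mu_1),\qquad T=\Sigma^{1/2}B,\qquad \Delta=\|T\|,\qquad \bar\mu=(\mu_1+\mu_2)/2.$$
The Bayes rule assigns a new tensor $Z$ to class 2 when $\langle B,Z-\bar\mu\rangle+\log(\pi_2/\pi_1)>0$. Under the parameter $\theta$, we denote its error by $R_{\rm opt}(\theta)$, and the error of a classifier $\widehat C$ by $R_\theta(\widehat C)$.

The sparsity assumption is $\|B\|_0\le s$. Let $a_{m,j}$ be the $j$th column of $\Sigma_m^{1/2}$, scaled to unit length. We call $a_{1,j_1}\otimes\cdots\otimes a_{M,j_M}$ an *atom*. Sparsity means exactly that $T$ is a linear combination of at most $s$ atoms.

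### 2.3. Statistical Queries

A statistical query (SQ) algorithm sees the distribution through approximate averages. We use the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). Given a function $\phi(Y,X)\in[0,1]$ with mean $q$, the oracle returns any number within
$$\max\{1/n,\ \sqrt{q(1-q)/n}\}$$
of $q$. This mimics the accuracy of $n$ observations. The algorithm may be randomized and adaptive, may compute without limit between queries, and may output any measurable classifier.

## 3. Main Results

Section 3.1 determines the exponent for SQ algorithms. Section 3.2 treats two classes of methods that use the sample itself. Section 3.3 gives a polynomial-time classifier.

### 3.1. Statistical Query Algorithms

#### 3.1.1. Parameter Space and the Exponent

Fix $d\ge2$, a positive definite $d\times d$ matrix $\Sigma_0$, a separation $\Delta>0$, and $\delta\in(0,1)$. Let $p=d^M$ and $s=p^\delta$, with $M\to\infty$. We consider
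$$\mathcal G_0=\{\theta:\ \pi_1=\pi_2=\tfrac12,\ \mu_1=-\mu_2,\ \Sigma_1=\cdots=\Sigma_M=\Sigma_0,\ \|B\|_0\le s,\ \|T\|=\Delta\}.$$
Only $B$ is unknown. Lower bounds on $\mathcal G_0$ carry over to every space that contains it. The space of Min and Mai, with any eigenvalue bound $C_\lambda>1$, contains such a $\mathcal G_0$ with a nondiagonal $\Sigma_0$.

Define
$$\Lambda_M(s)=\max_{0<\|B\|_0\le s}\frac{\|\Sigma^{1/2}B\|^2}{\|\Sigma^{1/2}B\|_\sigma^2},\qquad 
\Gamma(\delta)=\lim_{M\to\infty}\frac{\log\Lambda_M(p^\delta)}{\log p}.\tag{3.1}$$
By Lemma A.3, the limit exists for $0\le\delta\le1$ and equals the supremum over $M$.

#### 3.1.2. Upper Bound

**Theorem 3.1.** *For every $\varepsilon>0$ there is a constant $A$ with the following property. For all large $M$ and all $n\ge1$, an algorithm making at most $p^A$ nonadaptive queries to $\mathrm{VSTAT}(n)$ satisfies*
$$R_\theta(\widehat C)-R_{\rm opt}(\theta)\le p^{\Gamma(\delta)+\varepsilon}/n$$
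*for every $\theta\in\mathcal G_0$ and all valid answers.*

The algorithm uses polynomially many queries, but its last step is a search over supports.

#### 3.1.3. Lower Bound

**Theorem 3.2.** *For every $\varepsilon>0$ there is $c>0$ with the following property. Let $M$ be large, let $n\ge1$, and put $\tau^2=\min\{1,p^{\Gamma(\delta)-\varepsilon}/n\}$. For every algorithm making at most $p^{c\log\log p}$ queries to $\mathrm{VSTAT}(n)$, there are $\theta\in\mathcal G_0$ and a valid oracle such that, with probability at least $1/3$,*
$$R_\theta(\widehat C)\ \ge\ \Phi\Big(-\frac\Delta2\sqrt{1-\tau^2}\Big)\ \ge\ R_{\rm opt}(\theta)+c\tau^2.$$
*In particular, this error is at least $1/2$ when $n\le p^{\Gamma(\delta)-\varepsilon}$.*

Theorems 3.1 and 3.2 identify $\Gamma(\delta)$ as the exact exponent for algorithms with polynomially many queries. By Theorem 3.5 below, exhaustive search on the sample has excess risk $O(p^\delta\log p/n)$ uniformly in $M$. It remains to compare $\Gamma(\delta)$ with $\delta$.

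For unit vectors $a,b$ with $\langle a,b\rangle=\rho\in(0,1)$ and an integer $g\ge3$, define
$$\psi_g=\frac{a^{\otimes g}-b^{\otimes g}}{\sqrt{2-2\rho^g}},\qquad \gamma_g(\rho)=-\log_2\|\psi_g\|_\sigma^2.\tag{3.2}$$

**Theorem 3.3.**

(i) *If $\Sigma_0$ is diagonal, then $\Gamma(\delta)=\delta$ for all $\delta\in(0,1)$.*

(ii) *Otherwise, $\Gamma(\delta)>\delta$ for all $\delta\in(0,1)$. If two coordinates have correlation $\pm\rho$ under $\Sigma_0$, with $0<\rho<1$, then $\Gamma(\delta)\ge\gamma_g(\rho)\,\delta$ for $\delta\le1/(g\log_2d)$. Moreover,*
$$\gamma_3(\rho)=1+\log_2\Big\{1+\Big(\frac\rho{1+\rho}\Big)^3\Big\},\qquad \lim_{g\to\infty}\lim_{\rho\to1}\gamma_g(\rho)=\log_2e=1.44\ldots$$

**Remark 1.** As $\rho\to1$, $\psi_3$ is the classical sequence of rank-two tensors whose limit has rank three (De Silva and Lim, 2008). Min and Mai cite this phenomenon as an obstacle to a theory of low-rank TDA. Theorem 3.3 shows that the same cancellation also obstructs sparse TDA. Our hard instances are products of many copies of one small tensor, placed on a hidden partition of the modes.

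**Remark 2.** The logarithm of the ratio in (3.1) is known as the geometric measure of entanglement (Wei and Goldbart, 2003). Lemmas A.2 and B.2 show that, for $\Sigma_0^{\otimes M}$, the best squared correlation that a polynomial-size dictionary can guarantee with every sparse signal has exponent $-\Gamma(\delta)$. Kelner et al. (2023) introduced such dictionaries and asked how large they must be.

### 3.2. Polynomial and Spectral Methods

The errors of an SQ oracle are adversarial, and this can make SQ bounds too pessimistic in tensor problems (Dudeja and Hsu, 2021). We now show that the explicit gap in Theorem 3.3 persists with ordinary random samples.

A *polynomial classifier of degree $D$* assigns $Z$ to class 2 when $f(X_1,\dots,X_n,Z)>0$, where $f$ is a polynomial of degree at most $D$. Its coefficients may depend in any way on the training labels and on $\Sigma_0,\Delta,s$. Tests of this form were studied for a different problem by Diakonikolas et al. (2025).

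**Theorem 3.4.** *Let $\rho$ be as in Theorem 3.3(ii). Fix $g\ge3$, $0<\delta\le1/(g\log_2d)$ and $\varepsilon>0$, and suppose $n\le s^{\gamma_g(\rho)-\varepsilon}$. There is a prior on $\mathcal G_0$ under which the following hold as $M\to\infty$. Expectations are over the prior and the sample.*

(i) *(Polynomial classifiers) Uniformly over polynomial classifiers of degree at most $\frac14\log_2\log_2p$, we have $\mathrm E\,R_\theta(\widehat C)\to1/2$.*

(ii) *(Spectral statistics) Fix $\ell\ge1$. Let $H(X)$ be a matrix with at most $p^\ell$ rows and columns. Suppose its entries are polynomials of degree at most $\ell$ in $X_1,\dots,X_n$, with coefficients that may depend on the training labels. With $X_i^\circ=X_i-\mu_{Y_i}$,*
$$\mathrm E\|H(X)-H(X^\circ)\|_{\rm op}\le Cs^{-\varepsilon/8}\,\mathrm E\|H(X^\circ)\|_{\rm op}.$$

Part (ii) says that the signal changes each such matrix by a vanishing fraction of its size under pure noise. For $n=s^{1+\eta}$ with $0<\eta<\gamma_g(\rho)-1$, exhaustive search approaches the Bayes error, while the classifiers in part (i) approach random guessing.

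### 3.3. Classification with Arbitrary Covariance Matrices

We now let all parameters be unknown and let the factors be any positive definite matrices. Assume $2\le p_m\le d$.

Let $\widehat\pi_k$ and $\widehat\mu_k$ be the sample proportions and means. Let $\widehat F_m$ be the pooled sample covariance of the mode-$m$ fiber through the entry $(1,\dots,1)$, and let $\widehat\sigma^2$ be the pooled variance of that entry. Set
$$\widehat\Sigma=\widehat\sigma^{-2(M-1)}\,\widehat F_1\otimes\cdots\otimes\widehat F_M,\qquad y=\widehat\Sigma^{-1/2}(\widehat\mu_2-\widehat\mu_1).$$
Extend the normalized $j$th column of $\widehat F_m^{1/2}$ to an orthonormal basis $O_{m,j}$ of $\mathbb R^{p_m}$.

A *tree basis* for modes $m,\dots,M$ is defined recursively. Choose $j$. For each $o\in O_{m,j}$, choose a tree basis for modes $m+1,\dots,M$, and take the products of $o$ with its elements. Every tree basis is orthonormal.

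Let $\widehat T$ minimize $\|y-U\|^2+\lambda l$ over all $l\ge0$ and all $U$ spanned by $l$ elements of one tree basis. The minimum equals $V_1(y)$, where
$$V_{M+1}(y)=\min(y^2,\lambda),\qquad V_m(y)=\min_j\sum_{o\in O_{m,j}}V_{m+1}(y\times_mo^{\top}).\tag{3.3}$$
This is a best-basis recursion in the sense of Coifman and Wickerhauser (1992) and Donoho (1997). The classifier plugs $\widehat B=\widehat\Sigma^{-1/2}\widehat T$, $\widehat\mu_k$ and $\widehat\pi_k$ into the Bayes rule. If these are undefined, it outputs class 1.

**Theorem 3.5.** *Suppose $\pi_1,\pi_2\ge c_0$, $c_0\le\Delta\le1/c_0$ and $\|B\|_0\le s$. Take $\lambda=C_1\log p/n$, with $C_1=C_1(c_0)$ large enough, and put*
$$h=\Big\lfloor\frac{\log s}{\log\{d/(d-1)\}}\Big\rfloor,\qquad L=\sum_{i\le h}\binom Mi(d-1)^i.$$
*The classifier is computed in $O(dp(n+p))$ operations, and with probability at least $1-C/p$,*
$$R_\theta(\widehat C)-R_{\rm opt}(\theta)\le C\,\frac{L\log p+M^2(d+\log p)}n,$$
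*where $C$ depends only on $c_0$. The exhaustive-search estimator, which minimizes $\|y-\widehat\Sigma^{1/2}B'\|^2+\lambda\|B'\|_0$ over $B'$, satisfies the same risk bound with $L=s$.*

**Remark 3.** Let $d$ be fixed. Then $L\le(1+dM)^h=(\log p)^{O(\log s)}$, and $L=p^{o(1)}$ whenever $s=p^{o(1)}$. For $d=2$ and $s=p^\delta$ with $\delta\le1/2$, we have $L\le p^{H_2(\delta)}$, where $H_2$ is the binary entropy. The price of computation is therefore bounded however ill conditioned the factors are.

## 4. Discussion

When a fixed factor is repeated over many small modes, SQ algorithms with polynomially many queries reach the minimax exponent only if that factor is diagonal. In every case their exponent is given by (3.1).

Three questions remain open. First, we have no closed form for $\Gamma$ when $\Sigma_0$ is not diagonal. Second, we do not know whether the rate in Theorem 3.1 can be attained in polynomial time. Third, our priors have only $p^{O(\log\log p)}$ points, so they cannot exclude algorithms with larger budgets. In particular, Theorem 3.4 does not reach degree $\log p$, the usual benchmark for low-degree lower bounds.

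## Supplementary Material

### A. Preliminary Lemmas and the Proof of Theorem 3.1

**Lemma A.1.** *Suppose $p\ge2$, $\pi_1,\pi_2\ge c_0$ and $c_0\le\Delta\le1/c_0$. The rule that chooses class 2 when $\langle\widehat B,Z-\bar\mu\rangle+t>0$ has excess risk at most*
$$C(c_0)\big[\|\Sigma^{1/2}(\widehat B-B)\|^2+\{t-\log(\pi_2/\pi_1)\}^2\big].$$

*Proof.* Write $\Sigma^{1/2}\widehat B=xT/\Delta+w$ with $w\perp T$, and let $z=\|w\|$. The risk is
$$\pi_1\Phi\Big(\frac{t-x\Delta/2}{\sqrt{x^2+z^2}}\Big)+\pi_2\Phi\Big(\frac{-t-x\Delta/2}{\sqrt{x^2+z^2}}\Big).$$
This function of $(x,z,t)$ is even in $z$ and is minimized at the Bayes point $(\Delta,0,\log(\pi_2/\pi_1))$. Its second derivatives are uniformly bounded in a fixed neighborhood of that point, so Taylor's theorem gives the bound there. Outside the neighborhood, the bound holds because the risk is at most one. ∎

**Lemma A.2.** *If $\mathcal N$ is a finite $\eta$-net of the unit sphere of $\mathbb C^d$, then*
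$$\max_{x_1,\dots,x_M\in\mathcal N}|\langle T,x_1\otimes\cdots\otimes x_M\rangle|\ge(1-\eta)^M\|T\|_\sigma.$$

*Proof.* A linear functional attains at least $1-\eta$ times its norm on $\mathcal N$. Start at a maximizer and replace one vector at a time. ∎

**Lemma A.3.** *The limit in (3.1) exists and equals the supremum over $M$. The function $\Gamma$ is nondecreasing and concave on $[0,1]$, with $\Gamma(0)=0$ and $\Gamma(1)=1$. Hence it is continuous on $(0,1)$, and $\Gamma(\delta)\ge\delta$.*

*Proof.* Sparsity and both norms are multiplicative under outer products. Therefore
$$\Lambda_{M+M'}(ss')\ge\Lambda_M(s)\Lambda_{M'}(s').\tag{A.1}$$
Also $\Lambda_M\le p$, since $\|T\|_\sigma$ dominates every entry. Fekete's lemma gives the first claim.

Monotonicity is clear. Inequality (A.1) gives concavity for rational weights, and monotonicity extends it to all weights. A single atom has ratio one, so $\Gamma(0)=0$.

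When $\delta=1$, every tensor is allowed. A standard normal tensor satisfies, with probability tending to one, $\|T\|^2\ge p/2$ and $\max_{\mathcal N^M}|\langle T,\otimes_mx_m\rangle|^2\le C_\eta M$. Lemma A.2 gives $\Lambda_M(p)\ge p(1-\eta)^{2M}/(2C_\eta M)$. Letting $M\to\infty$ and then $\eta\to0$ yields $\Gamma(1)=1$. ∎

*Proof of Theorem 3.1.* Let $u$ range over the nonzero real and imaginary parts of the tensors $x_1\otimes\cdots\otimes x_M$ with $x_m\in\mathcal N$. There are at most $2|\mathcal N|^M\le p^A$ of them, and $\|u\|\le1$. Query
$$\phi_u=\mathbf 1\{(2Y-3)\langle u,\Sigma^{-1/2}X\rangle>0\},\qquad\text{whose mean is }\ \Phi\Big(\frac{\langle u,T\rangle}{2\|u\|}\Big).$$
Output the Bayes rule of any parameter in $\mathcal G_0$ whose query means are all within $n^{-1/2}$ of the answers. The true parameter qualifies, so one exists. Let $\widehat T$ be its whitened coefficient.

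Since $\Phi'$ is bounded below on $[-\Delta/2,\Delta/2]$, we have $|\langle u,\widehat T-T\rangle|\le Cn^{-1/2}$ for every $u$. The difference $\widehat T-T$ is a combination of at most $2s$ atoms. By Lemma A.2,
$$\|\widehat T-T\|^2\le C\Lambda_M(2s)(1-\eta)^{-2M}/n.$$
For $\delta'\in(\delta,1)$ and large $M$, $\Lambda_M(2s)\le p^{\Gamma(\delta')}$. Choose $\delta'-\delta$ and $\eta$ small, and apply Lemmas A.3 and A.1. ∎

### B. Proof of Theorem 3.2

Fix a real unit tensor $\psi\in(\mathbb R^d)^{\otimes g}$, and let $\beta=\|\psi\|_\sigma^2$. For a unit tensor $u$ of order $m$ and an ordered tuple $I$ of distinct modes, let $U_I$ be the unfolding whose rows are indexed by the modes in $I$. Put $G_I(u)=U_IU_I^*$. When $|I|=g$, the number $\psi^\top G_I(u)\psi$ is the squared norm of the contraction of $u$ with $\psi$ along $I$.

The next lemma says that, on most tuples, no tensor $u$ retains much more of its norm than a rank-one tensor could. Its proof follows the entropy argument of Brandão and Harrow (2016).

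**Lemma B.1.** *Let $m\ge g$, and let $I$ be a uniformly random ordered $g$-tuple of distinct modes. For every unit tensor $u$ of order $m$,*
$$\mathrm E\big(\psi^\top G_I(u)\psi-\beta\big)_+\le C(d,g)/\sqrt m.$$

*Proof.* Fix positive semidefinite $d\times d$ matrices $E_1,\dots,E_K$ that span the Hermitian matrices and sum to the identity. To obtain them, scale down a positive semidefinite basis and append the remainder. Define random variables $\zeta_1,\dots,\zeta_m\in\{1,\dots,K\}$ by
$$\mathrm P(\zeta=z)=u^*(E_{z_1}\otimes\cdots\otimes E_{z_m})u.$$
The law of $\zeta_I$ is the image of $G_I(u)$ under the linear map
$$G\longmapsto\big(\operatorname{tr}\{G\,(E_{z_1}\otimes\cdots\otimes E_{z_g})\}\big)_{z_1,\dots,z_g}.\tag{B.1}$$
This map is injective on Hermitian matrices and depends only on $d$ and $g$.

Order the modes uniformly at random as $i_1,\dots,i_m$. Let $h_t$ be the conditional entropy of $\zeta_{i_{t+1}}$ given $\zeta_{i_1},\dots,\zeta_{i_t}$, averaged over the ordering. Then $\log K\ge h_0\ge\cdots\ge h_{m-1}\ge0$. Hence some $t\le m-g$ satisfies $h_t-h_{t+g-1}\le(\log K)/\lfloor m/g\rfloor$.

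Take $J=(i_1,\dots,i_t)$ and $I=(i_{t+1},\dots,i_{t+g})$, so that $I$ is uniform. Given $\zeta_J$, consider the Kullback–Leibler divergence between the law of $\zeta_I$ and the product of its marginals. Its average is
$$gh_t-(h_t+\cdots+h_{t+g-1})\le C/m.\tag{B.2}$$

Given $\zeta_J=z$, let $u_z$ be the normalization of the tensor obtained by applying $E_{z_j}^{1/2}$ to $u$ along each mode $j\in J$. Because $\sum_kE_k$ is the identity, $G_I(u)$ is the average of $G_I(u_z)$ over $z$. The map (B.1) sends $G_I(u_z)$ to the conditional law of $\zeta_I$, and it sends $\bigotimes_{i\in I}G_i(u_z)$ to the product of the conditional marginals. Injectivity, Pinsker's inequality and (B.2) give
$$\mathrm E\Big\|G_I(u_z)-\bigotimes_{i\in I}G_i(u_z)\Big\|\le C/\sqrt m.$$

Each $G_i(u_z)$ is a convex combination of matrices $xx^*$ with $\|x\|=1$. Therefore $\psi^\top\{\bigotimes_iG_i(u_z)\}\psi\le\beta$. Jensen's inequality completes the proof. ∎

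We now build the prior. Take a small $\eta\in(0,\Gamma(\delta))$. By Lemma A.3, we can fix $g$ and a unit tensor $\psi$, spanned by at most $d^{\delta g}$ atoms, with
$$\beta\le d^{-g(\Gamma(\delta)-\eta)}<1.$$
Let $k=\lfloor M/g\rfloor-1$, and let $a$ be the first normalized column of $\Sigma_0^{1/2}$. Define
$$v=\pm\,\Pi(\psi^{\otimes k})\otimes a^{\otimes(M-gk)},\tag{B.3}$$
where $\Pi$ is a uniform permutation of the first $gk$ modes and the sign is an independent fair coin.

**Lemma B.2.** *Let $\alpha^2=p^{-\Gamma(\delta)+\varepsilon/2}$. If $\eta$ is small enough and $M$ is large, then every fixed unit tensor $u$ satisfies*
$$\mathrm P(\langle u,v\rangle^2>\alpha^2)\le\xi:=e^{-cM\log M}.$$

*Proof.* Contract $u$ with $a$ along the last $M-gk$ modes to obtain $u_0$, with $\|u_0\|\le1$. Reveal the ordered blocks $I_1,\dots,I_k$ of $\Pi$ one at a time. Let $u_j$ be the contraction of $u_{j-1}$ with $\psi$ along $I_j$. The norms do not increase, and $|u_k|=|\langle u,v\rangle|$.

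Call step $j$ bad if $\|u_j\|^2>\beta^{1-\eta}\|u_{j-1}\|^2$. Given the past, $I_j$ is uniform among tuples of unused modes. If $j\le(1-\eta)k$, at least $\eta gk$ modes are unused. By Lemma B.1 and Markov's inequality, such a step is bad with conditional probability at most $C/\sqrt k$.

The probability that at least $\eta k$ of these steps are bad is therefore at most $2^k(C/\sqrt k)^{\eta k}\le\xi$. Otherwise,
$$\langle u,v\rangle^2\le\beta^{(1-\eta)\{(1-2\eta)k-1\}}\le\alpha^2.\qquad∎$$

*Proof of Theorem 3.2.* Let $a^\perp$ be a unit vector orthogonal to $a$ in the span of the first two columns of $\Sigma_0^{1/2}$. Put $v_0=a^{\otimes(M-1)}\otimes a^\perp$, which is orthogonal to every $v$ in (B.3). Let $\theta_v$ be the parameter with
$$T=\Delta\big(\sqrt{1-\tau^2}\,v_0+\tau v\big).$$
It uses at most $d^{\delta gk}+2\le s$ atoms for large $M$, so $\theta_v\in\mathcal G_0$. Let $P_v$ be the law of $(Y,X)$ under $\theta_v$, and let $P_0$ be the law obtained by deleting the term $\tau v$. The likelihood ratios $L_v=dP_v/dP_0$ satisfy
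$$\mathrm E_0L_vL_{v'}=e^{w\langle v,v'\rangle},\qquad w=\Delta^2\tau^2/4.$$

*Step 1: one query.* Fix $\phi$. Let $q_v$ and $q_0$ be its means under $P_v$ and $P_0$, and let $V$ be its variance under $P_0$. Let $S$ be the set of $v$ with $q_v-q_0>\sqrt{V/(2n)}$. We claim that $\mathrm P(S)\le p\xi$.

Suppose not. Then $V>0$. Since $\alpha^2\ge1/p$, Lemma B.2 gives $\mathrm E\{\langle u,v\rangle^2\mid S\}\le2\alpha^2$ for every unit $u$. Let $v,v'$ be independent draws conditioned on $S$. Taking $u$ in the direction of $\mathrm Ev$, and then $u=v'$, gives
$$\mathrm E\langle v,v'\rangle=\|\mathrm Ev\|^2\le2\alpha^2,\qquad \mathrm E\langle v,v'\rangle^2\le2\alpha^2.$$
We apply the Cauchy–Schwarz inequality to $\mathrm E_0\{(\phi-q_0)(\mathrm E_vL_v-1)\}$ and obtain
$$\frac1{2n}\le\mathrm E\,e^{w\langle v,v'\rangle}-1\le2\alpha^2(w+w^2e^w)\le C\tau^2\alpha^2\le\frac{Cp^{-\varepsilon/2}}n.$$
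This is false for large $M$, which proves the claim. Negative deviations are handled in the same way.

Thus, outside a set of probability $2p\xi$, the number $x=|q_v-q_0|$ satisfies
$$x^2\le\frac{q_0(1-q_0)}{2n}\le\frac{q_v(1-q_v)+x}{2n}\le\frac{\max\{q_v(1-q_v),x\}}n.$$
This makes $q_0$ a valid answer under $P_v$.

*Step 2: all queries.* Let the oracle return $q_0$ whenever it is valid, and $q_v$ otherwise. Fix the algorithm's internal randomness. Let $\widehat C_0$ be its output when every answer is $q_0$. Apply Step 1 to the $Q$ queries of that run. With probability at least $1-4Qp\xi$ over $v$, the algorithm outputs $\widehat C_0$ under both $\theta_v$ and $\theta_{-v}$. This probability tends to one if $Q\le p^{c\log\log p}$ with $c$ small.

*Step 3: the risk.* The class-2 mean under $\theta_v$ and the class-1 mean under $\theta_{-v}$ are at Mahalanobis distance $\Delta\sqrt{1-\tau^2}$. The same is true with $v$ and $-v$ exchanged. The Neyman–Pearson lemma, applied to these two pairs, gives
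$$R_{\theta_v}(\widehat C_0)+R_{\theta_{-v}}(\widehat C_0)\ge2\Phi\big(-\Delta\sqrt{1-\tau^2}/2\big).$$
The prior is symmetric. Hence the first inequality of the theorem holds with probability at least $1/2-o(1)$ over $v$ and the internal randomness, and so with probability at least $1/3$ for some fixed $v$. The second inequality follows from $R_{\rm opt}=\Phi(-\Delta/2)$ and $1-\sqrt{1-\tau^2}\ge\tau^2/2$. ∎

### C. Proof of Theorem 3.3

If $\Sigma_0$ is diagonal, $T$ has at most $s$ nonzero entries, so $\Lambda_M(s)\le s$. Together with Lemma A.3, this proves (i).

For (ii), let $a,b$ be the two corresponding normalized columns of $\Sigma_0^{1/2}$, with the sign of $b$ chosen so that $\langle a,b\rangle=\rho$. In a suitable orthonormal basis of their span,
$$a=(\cos\vartheta,\sin\vartheta),\qquad b=(\cos\vartheta,-\sin\vartheta),\qquad \kappa:=\tan^2\vartheta=\frac{1-\rho}{1+\rho},$$
with $0<\vartheta<\pi/4$. In this basis $\psi_g$ has nonnegative entries, so its spectral norm is attained at real vectors. It is also symmetric. By the theorem of Banach (1938), the real spectral norm of a symmetric tensor is attained with all vectors equal. We may take this common vector to be $(\sqrt{1-x^2},x)$ with $0\le x\le1$.

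The nonzero entries of $\psi_3$ are proportional to $1,1,1,\kappa$. Therefore
$$\|\psi_3\|_\sigma^2=\max_{0\le x\le1}\frac{x^2\{3-(3-\kappa)x^2\}^2}{3+\kappa^2}=\frac4{(3-\kappa)(3+\kappa^2)}=\frac4{8+(1-\kappa)^3}.$$
Substituting $1-\kappa=2\rho/(1+\rho)$ gives the formula for $\gamma_3$.

As $\rho\to1$, $\psi_g$ converges to the unit tensor with $g$ equal nonzero entries, each having exactly one index in the second coordinate. Its squared spectral norm is $\max_xgx^2(1-x^2)^{g-1}=(1-1/g)^{g-1}$, which tends to $1/e$.

Put $\delta_g=1/(g\log_2d)$. Since $\psi_g$ uses $2=d^{g\delta_g}$ atoms, Lemma A.3 gives $\Gamma(\delta_g)\ge\gamma_g\delta_g$. Concavity and $\Gamma(0)=0$ extend this to $\delta\le\delta_g$. Finally, $\Gamma(\delta)-\delta$ is concave, vanishes at 0 and 1, and is positive at $\delta_3$. It is therefore positive on $(0,1)$. ∎

### D. Proof of Theorem 3.4

Let $\psi=\psi_g$, $\beta=2^{-\gamma_g}$, $k=\lfloor\log_2s\rfloor$ and $m=gk\le M$. The prior is $T=\Delta v$, where
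$$v=\Pi(\psi^{\otimes k})\otimes a^{\otimes(M-m)}$$
and $\Pi$ is a uniform permutation of the first $m$ modes. This uses $2^k\le s$ atoms. Let $v'$ be an independent copy of $v$.

The next lemma combines the multiplicativity of the spectral norm for nonnegative tensors (Zhu, Chen and Hayashi, 2010) with a symmetrization bound in the spirit of Christandl, König and Renner (2009).

**Lemma D.1.** *For every $j\ge1$, $\ \mathrm E\langle v,v'\rangle^j\le(m+1)^{2^{j+1}}\beta^{jk}$.*

*Proof.* Drop the last $M-m$ modes and use the basis of Section C. Let $\psi^{[j]}$ be the order-$g$ tensor obtained from $\psi^{\otimes j}$ by merging corresponding modes of the $j$ copies. It is nonnegative, and its modes have size $K=2^j$.

Write unit vectors in these modes as $x_l=\sum_ie_i\otimes y_{l,i}$. Since $\psi\ge0$,
$$|\langle\psi^{[j]},\otimes_lx_l\rangle|\le\|\psi^{[j-1]}\|_\sigma\sum_{i_1,\dots,i_g}\psi_{i_1\cdots i_g}\prod_l\|y_{l,i_l}\|\le\|\psi^{[j-1]}\|_\sigma\|\psi\|_\sigma.$$
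By induction, $\|\psi^{[j]}\|_\sigma^2\le\beta^j$.

We have $\mathrm E\langle v,v'\rangle^j=\|\mathrm Ev^{\otimes j}\|^2$. After merging modes, $\mathrm Ev^{\otimes j}$ is the projection of $\Xi=(\psi^{[j]})^{\otimes k}$ onto the symmetric tensors. These have an orthonormal basis $\{u_\nu\}$, where $u_\nu$ is the normalized indicator of the words in $\{1,\dots,K\}^m$ with empirical distribution $\nu$.

There are at most $(m+1)^K$ such $\nu$. Moreover, $m$ independent draws from $\nu$ have empirical distribution $\nu$ with probability at least $(m+1)^{-K}$ (Cover and Thomas, 2006, Section 11.1). Hence $u_\nu\le(m+1)^{K/2}(\sqrt\nu)^{\otimes m}$ entrywise. Since $\Xi\ge0$,
$$\langle\Xi,u_\nu\rangle^2\le(m+1)^K\langle\psi^{[j]},(\sqrt\nu)^{\otimes g}\rangle^{2k}\le(m+1)^K\beta^{jk}.$$
Summing over $\nu$ proves the lemma. ∎

Let $D=\lfloor\frac14\log_2\log_2p\rfloor$ and $r=(m+1)^{2\cdot4^D}\beta^k$. Since $4^D=O(\sqrt M)$, we have $r=s^{-\gamma_g+o(1)}$. Lemma D.1 gives $\mathrm E\langle v,v'\rangle^j\le r^j$ for $1\le j\le2D$.

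**Lemma D.2.** *Let $\mu=\sqrt N\,Uv$, where $U$ is a fixed linear isometry. Let $W$ be standard normal and independent of $v$. Every polynomial $f$ of degree at most $D$ satisfies*
$$\|f(W+\mu)-f(W)\|_2\le\big(e^{\sqrt{DNr}}-1\big)\|f(W)\|_2.$$

*Proof.* For a tensor $F$ of order $l\le D$,
$$\mathrm E\langle F,\mu^{\otimes l}\rangle^2=\langle F\otimes F,\mathrm E\mu^{\otimes2l}\rangle\le\|F\|^2N^l\{\mathrm E\langle v,v'\rangle^{2l}\}^{1/2}\le\|F\|^2(Nr)^l.$$
The Hermite expansion of $f$ gives $\mathrm E\|\nabla^lf(W)\|^2\le D^l\|f(W)\|_2^2$. Apply these two bounds to each term of
$$f(W+\mu)-f(W)=\sum_{l=1}^D\langle\nabla^lf(W),\mu^{\otimes l}\rangle/l!.\qquad∎$$

We use two results of Carbery and Wright (2001, Theorems 7 and 8) on polynomials in a normal vector. First, a polynomial $H$ of degree $\ell$ with values in a normed space satisfies $(\mathrm E\|H\|^q)^{1/q}\le C(q,\ell)\,\mathrm E\|H\|$. Second, a nonzero real polynomial of degree at most $D$ satisfies $\mathrm P(|f|\le x\|f\|_2)\le CDx^{1/D}$.

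*Proof of (i).* Condition on all labels, including that of $Z$. Whiten and stack the $n+1$ predictors. The result is $W+\mu$ as in Lemma D.2, with $N=(n+1)\Delta^2/4$. Since $DNr\le s^{-\varepsilon+o(1)}$, for large $M$ we have
$$\|f(W+\mu)-f(W)\|_2\le\omega\|f(W)\|_2,\qquad\omega=s^{-\varepsilon/3}.$$
The case $f\equiv0$ is trivial. Otherwise, the decisions based on $f(W+\mu)$ and $f(W)$ differ only if $|f(W)|\le\sqrt\omega\|f(W)\|_2$ or the two values differ by more than this amount. The probability of this is at most $CD\omega^{1/(2D)}+\omega$. It tends to zero, because $\log(1/\omega)\ge cM$ and $D=O(\log M)$.

The decision based on $f(W)$ is independent of the label of $Z$, so its error is exactly $1/2$. ∎

*Proof of (ii).* Condition on the training labels and use the same representation without $Z$. Put $t=s^{\varepsilon/4}$. Fix an integer $q$ with $p^{\ell/(2q)}\le s^{\varepsilon/8}$, and let $f=\operatorname{tr}(HH^\top)^q$. Its degree is at most $D$ for large $M$, and
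$$\|H\|_{\rm op}^{2q}\le f\le p^\ell\|H\|_{\rm op}^{2q}.$$

Since $Dt^2Nr\to0$, Lemma D.2 gives $\|f(W+x\mu)\|_2\le2\|f(W)\|_2$ for $0\le x\le t$. By the equivalence of moments,
$$\mathrm E\|H(W+x\mu)\|_{\rm op}\le Cs^{\varepsilon/8}\,\mathrm E\|H(W)\|_{\rm op}.$$
The map $x\mapsto H(W+x\mu)$ is a polynomial of degree at most $\ell$. Lagrange interpolation at $0,t/\ell,\dots,t$ gives
$$H(W+\mu)-H(W)=\sum_{i=0}^\ell c_i\,H(W+it\mu/\ell),\qquad|c_i|\le C/t.$$
The last two displays prove the claim. ∎

### E. Proof of Theorem 3.5

Write $r_n=\{L\log p+M^2(d+\log p)\}/n$. We may assume that $r_n$ is below a small constant, since the risk bound is otherwise trivial.

*Step 1: computation.* Level $m$ of (3.3) has $\prod_{l<m}p_l^2$ nodes. Each makes $p_m^2$ contractions of a tensor with $\prod_{l\ge m}p_l$ entries. The level costs at most $Cdp^22^{m-M}$ operations, so the recursion costs $O(dp^2)$. The sample moments, bases and whitening cost $O(dp(n+p))$.

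*Step 2: the covariance.* The population versions of $\widehat F_m$ and $\widehat\sigma^2$ are
$$F_m=\Sigma_m\prod_{l\ne m}(\Sigma_l)_{11},\qquad\sigma^2=\prod_l(\Sigma_l)_{11}.$$
Hence $\Sigma=\sigma^{-2(M-1)}\bigotimes_mF_m$. The standard Wishart bound (Vershynin, 2018, Theorem 4.6.1) shows that
$$\|F_m^{-1/2}\widehat F_mF_m^{-1/2}-I\|_{\rm op}\le C\sqrt{(d+\log p)/n}$$
for all $m$, with probability at least $1-C/p$. This also controls $\widehat\sigma^2=(\widehat F_1)_{11}$. Therefore
$$(1-C\sqrt{r_n})\,\Sigma\preceq\widehat\Sigma\preceq(1+C\sqrt{r_n})\,\Sigma.\tag{E.1}$$
By Hoeffding's inequality, we may also assume $|\widehat\pi_k-\pi_k|\le C\sqrt{\log p/n}$.

*Step 3: sparsity in a tree basis.* The tensor $T^\circ=\widehat\Sigma^{1/2}B$ is a sum of at most $s$ multiples of atoms of $\widehat\Sigma$. At each node in mode $m$, choose the index $j$ that is most frequent among the terms still present. Contracting with any vector of $O_{m,j}$ other than the first removes those terms, which are at least a fraction $1/d$ of the total. Similar greedy eliminations appear in Meshulam (1990) and Wigderson and Yehudayoff (2016).

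After $i$ such contractions, at most $s(1-1/d)^i$ terms remain. A nonzero coefficient therefore has at most $h$ such contractions on its path. So $T^\circ$ has at most $L$ nonzero coefficients in this tree basis.

*Step 4: the noise.* Write $y=T^\circ+\zeta+e$, where
$$\zeta=\widehat\Sigma^{-1/2}(\Sigma-\widehat\Sigma)B,\qquad e=\widehat\Sigma^{-1/2}(\widehat\mu_2-\widehat\mu_1-\mu_2+\mu_1).$$
Also put $e'=\widehat\Sigma^{-1/2}\{(\widehat\mu_1+\widehat\mu_2)/2-\bar\mu\}$. By (E.1), $\|\zeta\|^2\le Cr_n$.

Given the labels, the sample means are independent of $\widehat\Sigma$. Conditionally on the labels and $\widehat\Sigma$, both $e$ and $e'$ are centered normal with covariance at most $(C/n)I$. The tree bases contain at most $p^2$ distinct tensors in all. A chi-squared tail bound and a union bound give, with probability at least $1-C/p$,
$$\|P_Ee\|^2+\|P_Ee'\|^2\le C_2\,l\log p/n\tag{E.2}$$
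for every $l\ge1$ and every span $E$ of $l$ of these tensors. Here $P_E$ is the orthogonal projection onto $E$.

*Step 5: the risk.* Let $\widehat T$ use $\widehat L$ basis elements. Comparing the criterion at $\widehat T$ and $T^\circ$, and using (E.2), gives
$$\|\widehat T-T^\circ\|^2+\lambda\widehat L\le\lambda L+2\|\widehat T-T^\circ\|\Big\{\|\zeta\|+\sqrt{C_2(L+\widehat L)\log p/n}\Big\}.$$
For $C_1\ge8C_2$, this implies
$$\|\widehat T-T^\circ\|^2+\lambda\widehat L\le3\lambda L+8\|\zeta\|^2\le Cr_n.$$
By (E.1), $\|\Sigma^{1/2}(\widehat B-B)\|^2\le Cr_n$.

In the notation of Lemma A.1, the intercept is $t=\log(\widehat\pi_2/\widehat\pi_1)-\langle\widehat T,e'\rangle$. By (E.2), $\langle\widehat T,e'\rangle^2\le C\lambda\widehat L\le Cr_n$. Lemma A.1 now gives the risk bound.

For exhaustive search, repeat Steps 4 and 5 with the $p$ atoms of $\widehat\Sigma$ in place of the tree basis elements, and with $L=s$. These steps do not use orthogonality. ∎

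## References

BANACH, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Mathematica* **7** 36–44.

BRANDÃO, F. G. S. L. and HARROW, A. W. (2016). Product-state approximations to quantum states. *Communications in Mathematical Physics* **342** 47–80.

BUHAI, R.-D., DING, J. and TIEGEL, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *arXiv:2402.14103*.

CAI, T. and ZHANG, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society: Series B* **81** 675–705.

CARBERY, A. and WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8** 233–248.

CHANDRASEKARAN, G., MEKA, R. and STAVROPOULOS, K. (2025). Sparse linear regression is easy on random supports. *arXiv:2511.06211*.

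CHEN, E., HAN, Y. and LI, J. (2024). High-dimensional tensor classification with CP low-rank discriminant structure. *arXiv:2409.14397*.

CHRISTANDL, M., KÖNIG, R. and RENNER, R. (2009). Postselection technique for quantum channels with applications to quantum cryptography. *Physical Review Letters* **102** 020504.

COIFMAN, R. R. and WICKERHAUSER, M. V. (1992). Entropy-based algorithms for best basis selection. *IEEE Transactions on Information Theory* **38** 713–718.

COVER, T. M. and THOMAS, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

DE SILVA, V. and LIM, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications* **30** 1084–1127.

DIAKONIKOLAS, I., KANE, D. M., LIU, S. and PITTAS, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. In *IEEE Symposium on Foundations of Computer Science*.

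DONOHO, D. L. (1997). CART and best-ortho-basis: a connection. *The Annals of Statistics* **25** 1870–1911.

DUDEJA, R. and HSU, D. (2021). Statistical query lower bounds for tensor PCA. *Journal of Machine Learning Research* **22**.

FELDMAN, V., GRIGORESCU, E., REYZIN, L., VEMPALA, S. and XIAO, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* **64**.

FRANKS, C., OLIVEIRA, R., RAMACHANDRAN, A. and WALTER, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *arXiv:2110.07583*.

GUPTE, A., VAFA, N. and VAIKUNTANATHAN, V. (2024). Sparse linear regression and lattice problems. *arXiv:2402.14645*.

HE, H. and CHENG, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. *arXiv:2608.10488*.

KELNER, J., KOEHLER, F., MEKA, R. and ROHATGI, D. (2022). Distributional hardness against preconditioned Lasso via erasure-robust designs. *arXiv:2203.02824*.

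KELNER, J., KOEHLER, F., MEKA, R. and ROHATGI, D. (2023). Feature adaptation for sparse linear regression. *arXiv:2305.16892*.

KELNER, J., KOEHLER, F., MEKA, R. and ROHATGI, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *arXiv:2402.15409*.

MESHULAM, R. (1990). An uncertainty inequality and zero subsums. *Discrete Mathematics* **84** 197–200.

MIN, K. and MAI, Q. Optimality in high-dimensional tensor discriminant analysis. Manuscript.

PAN, Y., MAI, Q. and ZHANG, X. (2019). Covariate-adjusted tensor classification in high dimensions. *Journal of the American Statistical Association* **114** 1305–1319.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

WEI, T.-C. and GOLDBART, P. M. (2003). Geometric measure of entanglement and applications to bipartite and multipartite quantum states. *Physical Review A* **68** 042307.

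WIGDERSON, A. and YEHUDAYOFF, A. (2016). Population recovery and partial identification. *Machine Learning* **102** 29–56.

ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *arXiv:1402.1918*.

ZHU, H., CHEN, L. and HAYASHI, M. (2010). Additivity and non-additivity of multipartite entanglement measures. *New Journal of Physics* **12** 083002.
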